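\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\G}{\bar{\mathcal{G}}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Problem}{Problem}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\title{Finite Data Rate Distributed Observers over Jointly Connected
Switching Networks: Worst-Case Overshoot and an Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study distributed observers for a possibly unstable
discrete-time linear leader when the agents broadcast finitely many bits
without knowing who receives them. The network has $N$ followers, switches
among $n_0$ given digraphs, and is jointly connected over every $T+1$ steps.
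The agents share a clock and know these data and the leader's system matrix,
but not the switching signal. Let $h>0$ be the entropy of the leader relative
to a prescribed decay rate. Each agent may send $(1+\epsilon)(T+1)ht$ bits in
the first $t$ steps, with packet lengths fixed in advance and
$0<\epsilon\le1$. We first obtain an observer that attains the decay rate and
whose overshoot has logarithm $O(N(T+1)/\epsilon+Nn_0/\epsilon^2)$. Then, for
each $N\ge3$, we give six digraphs on which this logarithm is
$\Omega(N(T+1)/\epsilon+N/\epsilon^2)$ for every observer. For a fixed leader,
decay rate and $n_0\ge6$, its worst-case order is thus determined
simultaneously in $N$, $T$ and $\epsilon$. As an application, we treat
cooperative output regulation at a finite data rate.
\end{abstract}

\section{Introduction}
A distributed observer lets every follower in a network reconstruct, from data
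supplied by its neighbors, the state of a leader system
\begin{equation}\label{leader}
v(t+1)=Sv(t),\qquad t=0,1,2,\ldots
\end{equation}
where $v\in\RR^q$ and $S\in\RR^{q\times q}$. Su and Huang introduced such
observers in continuous time, for static networks in \cite{Su1} and for jointly
connected networks in \cite{Su2}. Yan and Huang \cite{Yan} treated
(\ref{leader}) over jointly connected networks when $S$ is marginally stable
and the links among the followers are undirected. Liu and Huang
\cite[Theorem~1]{Liu} then proved exponential convergence over all jointly
connected digraphs under the condition $\rho(S)\le1$.

Later work has relaxed this condition. Mitra \emph{et al.} \cite{Mitra} attach
an age index to each estimate and, under joint strong connectivity, obtain any
decay rate for any system matrix. In continuous time, Chen, Liu and Huang
\cite{Chen} allow a limited exponential instability with output measurements
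and undirected links. In all these designs, the agents exchange real vectors.

Over a single digital channel, the least data rate for a given decay rate is an
entropy of $S$ \cite{Nair}, \cite{Tatikonda}. Worst-case erasure channels are
studied in \cite{Saberi}. For multi-agent systems, finite data rates that
suffice for consensus are given in \cite{Meng}, \cite{Qiu}, and quantized
output regulation over jointly connected graphs is achieved in \cite{Ma}. The
work closest to ours on the network side is that of Haeupler and Karger
\cite{HK}, who broadcast data by coding over connected graphs that change
adversarially. Together, these results suggest that a distributed observer
needs the entropy of the leader multiplied by the length of the connectivity
window. They do not determine how large its error must become before it decays.

In this paper, we answer this question up to a constant factor in the exponent.
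Let the network have $N$ followers, switch among $n_0$ given digraphs, and be
jointly connected over every $T+1$ steps. We ask for
\[
\|\eta_i(t)-v(t)\|\le\Gamma\lambda^t\quad\text{whenever}\quad\|v(0)\|\le1
\]
where $\eta_i$ is the estimate of follower $i$, and $\lambda\in(0,1]$ is
prescribed with $\lambda<\rho(S)$. Let $h$ be the entropy of $S/\lambda$, and
let the data rate be $(1+\epsilon)(T+1)h$ with $0<\epsilon\le1$. We show that,
for $N\ge3$ and $n_0\ge6$, the least overshoot $\Gamma$ on the worst choice of
the digraphs satisfies
\begin{equation}\label{law}
\log\Gamma=\Theta\left(\frac{N(T+1)}{\epsilon}+\frac{N}{\epsilon^2}\right)
\end{equation}
with constants that depend only on $S$, $\lambda$ and $n_0$. The upper bound
extends \cite[Theorem~1]{Liu} to unstable leaders, prescribed decay rates and
finite packets. In exchange, it uses a common clock and knowledge of $N$, $T$
and the digraphs. The lower bound holds for all deterministic observers whose
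packet lengths are fixed in advance, with no restriction on their order or
structure. To our knowledge, neither bound in (\ref{law}) was known. The
exponential growth in $1/\epsilon^2$ is caused by the switching: in our example,
the overshoot itself is only $O(1/\epsilon)$ on a static network.

Section~\ref{S2} sets up the model and proves two coding lemmas.
Section~\ref{S3} establishes the two bounds, and Section~\ref{S4} applies them
to cooperative output regulation. Sections~\ref{S5} and~\ref{S6} contain an
example and closing remarks.

\medskip
\noindent{\em Notation.} $\ZZ^+=\{0,1,2,\ldots\}$, and logarithms have base
two. We write $\|\cdot\|$ for the Euclidean norm and its induced norm,
$\rho(\cdot)$ for the spectral radius, and $H$ and $I$ for Shannon entropy and
mutual information. $H_2$ is the binary entropy function.

\section{Some Technical Lemmas}\label{S2}
Let $\G_1,\ldots,\G_{n_0}$ be a list of digraphs\footnote{The Appendix recalls
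the terms on digraphs and the facts on entropy that we use.} on
$\{0,1,\ldots,N\}$, where node $0$ is the leader. The network at time $t$ is
$\G_{\sigma(t)}$, with $\sigma:\ZZ^+\to\{1,\ldots,n_0\}$. Fix $T\in\ZZ^+$ and a
number $\lambda$. We make two assumptions.

\begin{Assumption}\label{A1}
The union $\bigcup_{s=0}^{T}\G_{\sigma(t+s)}$ is rooted for every $t\in\ZZ^+$.
\end{Assumption}

\begin{Assumption}\label{A2}
$0<\lambda\le1$ and $\lambda<\rho(S)$.
\end{Assumption}

With $\mu_1,\ldots,\mu_q$ the eigenvalues of $S$, put
\begin{gather*}
h=\sum_{j=1}^q\max\left\{0,\log\frac{|\mu_j|}{\lambda}\right\},\qquad
\bar S=\frac{S}{\lambda},\\
W=T+1,\qquad \nu=\min\{n_0,N^2\}.
\end{gather*}

\begin{Remark}
Assumption~\ref{A1} is the joint connectivity condition of \cite{Liu}.
Assumption~\ref{A2} puts no upper bound on $\rho(S)$ and only ensures $h>0$.
If $\rho(S)<\lambda$, the estimate $\eta_i=0$ already has the required decay
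rate.
\end{Remark}

The agents communicate as follows. Packet lengths $b(t)\in\ZZ^+$ are fixed in
advance. At time $t$, agent $j$ broadcasts $y_j(t)\in\{0,1\}^{b(t)}$, and agent
$i$ receives the pair $(j,y_j(t))$ for every edge $(j,i)$ of $\G_{\sigma(t)}$.
The \emph{record} of an agent at time $t$ lists what it received at each earlier
time. The packet of a follower is a function of its index, the time and its
record. The packet of the leader may also depend, in a Borel measurable way, on
$v(0),\ldots,v(t)$. The lengths and the functions may be designed from $S$,
$\lambda$, $N$, $T$ and the list, but not from $\sigma$. We say that such a
protocol has \emph{data rate} $R$ if
\begin{equation}\label{budget}
\sum_{s=0}^{t-1}b(s)\le Rt,\qquad t\in\ZZ^+.
\end{equation}

The first lemma gives a broadcast code that works for all switching signals at
once.

\begin{Lemma}\label{L1}
Let $n\ge N$, $b$ and $\kappa$ be positive integers with
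\begin{equation}\label{code}
\kappa\le b(n-N+1)-5\nu n.
\end{equation}
There is a protocol lasting $nW$ steps, with packets of $b$ bits, that delivers
any one of $2^\kappa$ messages from the leader to all followers without error,
for every starting time and every $\sigma$ satisfying Assumption~\ref{A1}.
\end{Lemma}

\begin{Proof}
Divide the time into stages $k=0,\ldots,n-1$ of $W$ steps. Each agent repeats
one packet throughout a stage, and each follower keeps only the set of pairs
received in that stage. The leader ignores what it receives. The switching
signal then matters only through the sequence $P$ of the $n$ union digraphs,
with the edges into node $0$ deleted. These digraphs are rooted, and there are
at most $2^{\nu n}$ such sequences.

Start with $2^{\kappa+1}$ messages. Define the \emph{view} of the leader to be
its message, and the view of a follower to be the sequence of sets kept so far.
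In stage $k$, agent $j$ with view $u$ sends $f_{jk}(u)$. Choose all the values
$f_{jk}(u)$ independently and uniformly from $\{0,1\}^b$.

Fix two runs $(m,P)$ and $(m',P')$ with messages $m\ne m'$. Let $\mathcal A_k$
be the set of followers whose views agree in the two runs after $k$ stages.
These sets decrease with $k$. Condition on the functions of the stages before
stage $k$, and suppose $\mathcal A_k\ne\emptyset$. The digraph of $P$ in stage
$k$ has an edge $(j,i)$ with $j\notin\mathcal A_k$ and $i\in\mathcal A_k$. The
two views of $j$ differ, also when $j=0$. Hence, with probability $1-2^{-b}$,
its two packets differ, and then $i\notin\mathcal A_{k+1}$. The event
$\mathcal A_{k+1}=\mathcal A_k\ne\emptyset$ therefore has conditional
probability at most $2^{-b}$. If $\mathcal A_n\ne\emptyset$, this event occurs
in at least $n-N+1$ stages. Thus,
\[
\Pr(\mathcal A_n\ne\emptyset)\le2^{n}\,2^{-b(n-N+1)}.
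\]

Call $m$ bad if $\mathcal A_n\ne\emptyset$ for some $m'\ne m$, $P$ and $P'$. By
(\ref{code}), this has probability at most
\[
2^{\kappa+1+2\nu n+n-b(n-N+1)}\le2^{1+n-3\nu n}\le\tfrac12.
\]
Some choice of the functions thus leaves $2^\kappa$ messages that are not bad.
Fix this choice and use only these messages. The final view of any follower is
then compatible with exactly one of them.
\end{Proof}

\begin{Remark}
Random relay maps come from \cite{ACLY}, \cite{ADT}, and a union bound over
switching histories is used in \cite{HK}. The deterministic code of
\cite[Corollary~6.2]{HK} adds about $k^2\log N$ bits to each packet when $k$
packets are coded together. The overhead $5\nu$ per packet in (\ref{code}) does
not grow with the block length, which is what we need in order to reach
(\ref{law}).
\end{Remark}

The second lemma is a standard covering estimate.

\begin{Lemma}\label{L2}
There is a constant $c_0>0$, depending only on $\bar S$, with the following
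property. For each integer $\tau\ge1$, there is a finite set
$\mathcal Q\subset\RR^q$ such that
\begin{equation}\label{size}
\lceil\log(|\mathcal Q|+1)\rceil\le h\tau+c_0\log(2\tau)
\end{equation}
and every $u$ with $\|u\|\le1$ satisfies $\|\bar S^\tau(u-\omega)\|\le1/4$ for
some $\omega\in\mathcal Q$.
\end{Lemma}

\begin{Proof}
Let $\mathcal Q$ be a maximal subset of the unit ball whose images under
$\bar S^\tau$ are more than $1/4$ apart. Maximality gives the covering
property. Let $s_1\ge\cdots\ge s_q$ be the singular values of $\bar S^\tau$.
The balls of radius $1/8$ about the images are disjoint and lie in a box with
sides $2s_j+1/4$. Hence, $|\mathcal Q|\le c\prod_j\max\{1,s_j\}$, where $c$
depends only on $q$. The product is either $1$ or
$s_1\cdots s_k=\|(\wedge^k\bar S)^\tau\|$ for some $k$, where $\wedge^k$ denotes
the $k$th exterior power. Each eigenvalue of $\wedge^k\bar S$ is a product of
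$k$ eigenvalues of $\bar S$, so $\rho(\wedge^k\bar S)\le2^h$. By the Jordan
form, $|\mathcal Q|$ is at most $2^{h\tau}$ times a fixed polynomial in $\tau$,
which gives (\ref{size}).
\end{Proof}

\section{Finite Data Rate Distributed Observers}\label{S3}
By an \emph{observer}, we mean a protocol in which each follower also computes
an estimate $\eta_i(t)\in\RR^q$ from its record at time $t$. Its
\emph{overshoot} is
\[
\Gamma=\sup\ \lambda^{-t}\|\eta_i(t)-v(t)\|
\]
where the supremum is over all $t\in\ZZ^+$, all followers, all $\|v(0)\|\le1$
and all $\sigma$ satisfying Assumption~\ref{A1}. Taking $t=0$ shows that
$\Gamma\ge1$. Throughout this section,
\[
R=(1+\epsilon)Wh,\qquad 0<\epsilon\le1.
\]

\subsection{Distributed Observer}
We combine Lemma~\ref{L1} with a zooming quantizer of the kind introduced in
\cite{Brockett}. Choose $\gamma\ge40$, depending only on $\bar S$, such that
\begin{equation}\label{gamma}
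h+c_0\log(2a^2/h+2)\le2a\quad\text{for all }a\ge\gamma
\end{equation}
and set
\[
n=\left\lceil\frac{8N}{\epsilon}\right\rceil,\quad
b=\left\lceil\frac{\gamma\nu}{\epsilon}+R\right\rceil,\quad
\tau=\left\lceil\frac{nWb}{R}\right\rceil.
\]
Let $\mathcal Q$ be given by Lemma~\ref{L2}, and put
$\alpha=\max\{2,\|\bar S\|\}$, $L=4\alpha^\tau$ and $\xi(t)=\lambda^{-t}v(t)$.

Every agent stores a center $z_k\in\RR^q$ and a radius $l_k$, starting from
$z_0=0$ and $l_0=L$. At time $k\tau$, the leader selects a message. If
$\|\xi(k\tau)-z_k\|\le l_k$, the message is the first $\omega_k\in\mathcal Q$,
in some fixed order, with
\[
\left\|\bar S^\tau\big(\xi(k\tau)-z_k-l_k\omega_k\big)\right\|\le l_k/4.
\]
Otherwise, it is an overflow symbol. The message is sent by the code of
Lemma~\ref{L1} during the last $nW$ steps of $[k\tau,(k+1)\tau)$, and $b(t)=0$
at the other steps. After a message $\omega_k$, every agent sets
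\begin{subequations}\label{obs}
\begin{equation}\label{in}
z_{k+1}=\bar S^\tau(z_k+l_k\omega_k),\quad l_{k+1}=\max\{L,l_k/2\}
\end{equation}
and after an overflow it sets
\begin{equation}\label{out}
z_{k+1}=\bar S^\tau z_k,\qquad l_{k+1}=2\alpha^\tau l_k.
\end{equation}
The estimates are
\begin{equation}\label{est}
\eta_i(t)=\lambda^t\bar S^{\,t-k\tau}z_k,\qquad k\tau\le t<(k+1)\tau.
\end{equation}
\end{subequations}

\begin{Theorem}\label{T1}
Under Assumptions~\ref{A1} and~\ref{A2}, for any list of $n_0$ digraphs and any
$0<\epsilon\le1$, the observer (\ref{obs}) is well defined and has data rate
$(1+\epsilon)(T+1)h$. There is a number $\bar\Gamma$ with
\begin{equation}\label{upper}
\log\bar\Gamma\le c_1\left(\frac{N(T+1)}{\epsilon}
+\frac{N\min\{n_0,N^2\}}{\epsilon^2}\right)
\end{equation}
where $c_1$ depends only on $S$ and $\lambda$, such that
\begin{equation}\label{err}
\|\eta_i(t)-v(t)\|\le\bar\Gamma\lambda^t,\qquad i=1,\ldots,N
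\end{equation}
holds
\begin{enumerate}
\item[(i)] for all $t\in\ZZ^+$ if $\|v(0)\|\le1$;
\item[(ii)] for all sufficiently large $t$ if $v(0)$ is arbitrary.
\end{enumerate}
Both statements remain true if the leader obeys $v(t+1)=Sv(t)+w(t)$ with an
unknown $w$ satisfying $\|w(t)\|\le\lambda^{t+1}$.
\end{Theorem}

\begin{Proof}
We first check the data rate. Since $b\ge R$, we have $\tau\ge nW$. For
$0\le j\le nW$, the first $\tau-j$ steps of a period use
$(nW-j)b\le R(\tau-j)$ bits, and shorter initial parts use none. Thus,
(\ref{budget}) holds.

Next, we check that the code can carry the message. Since $N\le\epsilon n/8$
and $5\nu\le\epsilon b/8$, the right side of (\ref{code}) is at least
$nb(1-\epsilon/4)$. Since $1/(1+\epsilon)\le1-\epsilon/2$, the right side of
(\ref{size}) is at most
\[
nb(1-\epsilon/2)+h+c_0\log(2\tau).
\]
Moreover, $n\le9N/\epsilon\le Nb$, so $\tau\le nb/h+1\le(Nb)^2/h+1$. By
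(\ref{gamma}) with $a=Nb$,
\[
h+c_0\log(2\tau)\le2Nb\le\epsilon nb/4.
\]
Hence, Lemma~\ref{L1} applies with $\kappa=\lceil\log(|\mathcal Q|+1)\rceil$,
and all agents hold the same pair $(z_k,l_k)$ at time $k\tau$.

We treat the perturbed leader directly. Then
$\|\xi(t+1)-\bar S\xi(t)\|\le1$, so
\begin{equation}\label{drift}
\|\xi(k\tau+j)-\bar S^j\xi(k\tau)\|\le\alpha^\tau=L/4,\quad0\le j\le\tau.
\end{equation}
Let $d_k=\|\xi(k\tau)-z_k\|$, and note that $l_k\ge L$ for all $k$. If
$d_k\le l_k$, then (\ref{in}) and (\ref{drift}) give
\begin{equation}\label{inv}
d_{k+1}\le l_k/4+L/4\le l_k/2\le l_{k+1}.
\end{equation}
If $d_k\le l_k=L$, then (\ref{est}) and (\ref{drift}) give (\ref{err}) on
$[k\tau,(k+1)\tau)$ with $\bar\Gamma=5\alpha^{2\tau}$. This number satisfies
(\ref{upper}) because
\[
\tau\le1+\frac{9N}{h\epsilon}\left(\frac{(\gamma+1)\nu}{\epsilon}+2Wh\right).
\]

\emph{Part (i).} Here $d_0\le l_0=L$. By (\ref{in}) and (\ref{inv}),
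$d_k\le l_k=L$ for all $k$.

\emph{Part (ii).} As long as $d_k>l_k$, (\ref{out}) and (\ref{drift}) give
\[
\frac{d_{k+1}}{l_{k+1}}\le\frac{d_k+1}{2l_k}\le\frac{d_k}{2l_k}+\frac1{16}.
\]
Thus, $d_k\le l_k$ for some $k$. By (\ref{inv}), this persists, and by
(\ref{in}), $l_k=L$ after finitely many further periods.
\end{Proof}

\begin{Remark}
The entropy $h$ is continuous in $\lambda$. Taking $\lambda<1$ close to $1$, we
obtain exponential convergence from every $v(0)$ at any data rate above
$(T+1)\sum_j\max\{0,\log|\mu_j|\}$. Under the condition $\rho(S)\le1$ of
\cite{Liu}, any positive data rate therefore suffices. Unlike the observer of
\cite{Liu}, ours needs a common clock, a common initial pair $(z_0,l_0)$, and
the values of $N$ and $T$. Knowledge of the digraphs can be dropped by taking
the list of all digraphs, at the price $\nu=N^2$.
\end{Remark}

\subsection{Lower Bound on the Overshoot}
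Let $N\ge3$, and let $\mathcal L_N$ be the following list of six digraphs:
\begin{itemize}
\item the empty digraph;
\item the star, with the edges $(0,i)$, $i=1,\ldots,N$;
\item for $j,k\in\{1,2\}$, the digraph $\mathcal F_{jk}$ formed by the paths
$0\to j\to3-j$ and $k\to3\to4\to\cdots\to N$.
\end{itemize}
All but the first are rooted, and $\mathcal F_{12}$ is the path
$0\to1\to\cdots\to N$. No edge enters node $0$, so the packets of the leader
depend on $v(0)$ alone.

We will establish two losses. Nonempty packets waste a fixed fraction of a bit
each on average, so most bits must travel in packets of length at least of order
$1/\epsilon$. In addition, any $N-1$ packets of the leader must be dispensable,
so at least of order $N/\epsilon$ packets must be coded together. The error
grows while such a block is in transit.

Fix an observer on $\mathcal L_N$ with $\Gamma<\infty$. Consider the real
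invariant subspace of $\bar S$ belonging to its eigenvalues of modulus greater
than $1$. Identify it with $\RR^d$ through an orthonormal basis, and let
$\Lambda$ be the restriction of $\bar S$ to it, so that $|\det\Lambda|=2^h$.
Let $v(0)=\chi$ be uniform on $[0,q^{-1/2}]^d$, and put
\[
Z_t=\lfloor\Lambda^t\chi/\Gamma\rfloor,\qquad M=q\log(3\sqrt q\,\Gamma)+h
\]
where the floor is taken entrywise. Each value of $Z_t$ has probability at most
$(\sqrt q\,\Gamma)^d2^{-ht}$, so $H(Z_t)\ge ht-q\log(\sqrt q\,\Gamma)$. An
estimate within $\Gamma\lambda^t$ of $v(t)$ leaves at most $3^d$ values for
$Z_t$. Hence, every discrete random variable $V$ that determines such an
estimate satisfies
\begin{equation}\label{basic}
H(Z_t|V)\le2q,\qquad I(\chi;V)\ge I(Z_t;V)\ge ht-M.
\end{equation}

Fix $r\in\{0,\ldots,T\}$. Call a time $s\equiv r\pmod W$ a \emph{round}, and
call the round \emph{active} if $b(s)\ge1$. We use the empty digraph outside the
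rounds and, unless stated otherwise, the star at the rounds. Replacing any of
the stars by digraphs $\mathcal F_{jk}$ preserves Assumption~\ref{A1}. Let
$m(t)$ be the number of active rounds before time $t$. Let $Y_t$ be the family
of packets of the leader at these rounds, and $\beta(t)$ their total length.
Define the surplus
\[
\Delta(t)=\beta(t)-ht+M.
\]
With stars at all rounds, $Y_t$ determines $\eta_1(t)$. By (\ref{basic}) and
$H(Y_t)\le\beta(t)$,
\begin{equation}\label{star}
0\le\beta(t)-H(Y_t)\le\Delta(t),\quad H(Y_t|Z_t)\le\Delta(t).
\end{equation}

\begin{Lemma}\label{L3}
For every $t\in\ZZ^+$, $m(t)\le24\Delta(t)$.
\end{Lemma}

\begin{Proof}
Write $\beta=\beta(t)$ and $\Delta=\Delta(t)$, and let $s$ range over the active
rounds before $t$. Let $\theta=(\theta_s)$ consist of independent uniform
elements of $\{1,2\}$, independent of $\chi$. For a fixed $k\in\{1,2\}$, use
$\mathcal F_{\theta_sk}$ at round $s$. Let $\Pi_1$ and $\Pi_2$ be the sequences
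of packets sent by followers $1$ and $2$ at these rounds, and let
$\Pi=(\Pi_1,\Pi_2)$. These two followers never hear followers $3,\ldots,N$, so
$\Pi$ is a function of $(\chi,\theta)$ that does not depend on $k$.

The record of follower $3$ is determined by $\Pi_k$. By (\ref{basic}),
$I(\chi;\Pi_k)\ge\beta-\Delta$, while $H(\Pi_k)\le\beta$. Since this holds for
both values of $k$,
\begin{equation}\label{noise}
I(\chi;\Pi)\ge\beta-\Delta,\qquad H(\Pi|\chi)\le2\Delta.
\end{equation}

Given $(\chi,\theta)$, draw $\theta'$ uniformly from the sequences that produce
the same $\Pi$ with the same $\chi$. Then $(\chi,\theta')$ has the law of
$(\chi,\theta)$, and $\theta$ and $\theta'$ are independent given $(\chi,\Pi)$.
Each of $\theta$ and $\theta'$ is independent of $\chi$. Expanding
$I(\theta';\theta,\chi)$ in both orders therefore gives
\begin{align}
I(\theta;\theta')+I(\chi;\theta,\theta')&=I(\theta;\theta'|\chi)\notag\\
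&\le H(\Pi|\chi)\le2\Delta.\label{copy}
\end{align}

Let $\mathcal D=\{s:\theta_s=2,\ \theta'_s=1\}$ and
$\delta_s=\Pr(s\in\mathcal D)$. We claim that $\Pi$ is determined by $\theta$,
$\theta'$ and the packets $y_0(s)$ with $s\notin\mathcal D$. To see this,
simulate follower $1$ as in the run with $\theta$, and follower $2$ as in the
run with $\theta'$. At round $s$, the former receives $y_0(s)$ if $\theta_s=1$
and $y_2(s)$ otherwise. The latter receives $y_0(s)$ if $\theta'_s=2$ and
$y_1(s)$ otherwise. The packets $y_1(s)$ and $y_2(s)$ are the same in both runs
and depend only on earlier receptions. By induction on $s$, the simulation
reproduces $\Pi$, and it never uses $y_0(s)$ with $s\in\mathcal D$.

The claim gives
\[
I(\chi;\Pi)\le I(\chi;\theta,\theta')+\sum_sb(s)(1-\delta_s).
\]
Combining this with (\ref{noise}), (\ref{copy}) and $b(s)\ge1$ yields
\[
\sum_s\delta_s+I(\theta;\theta')\le3\Delta.
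\]
Both $\theta_s$ and $\theta'_s$ are uniform, so
$\Pr(\theta_s\ne\theta'_s)=2\delta_s$. Hence,
$H(\theta|\theta')\le\sum_sH_2(2\delta_s)$. Since $H(\theta)=m(t)$,
\[
\sum_s\big(\delta_s+1-H_2(2\delta_s)\big)\le3\Delta.
\]
Each summand is at least $1/8$. This is clear if $\delta_s\ge1/8$, and otherwise
it follows from $1-H_2(1/4)>1/8$.
\end{Proof}

\begin{Remark}
Splicing two runs with the same transcript is the cut-and-paste idea of
communication complexity; see \cite{BJKS}. Resampling given the output of a
relay appears in converses for the relay channel \cite{Wu}. Here, follower $3$
supplies the bound (\ref{noise}) that makes these ideas applicable: nobody
upstream can tell to whom it is listening.
\end{Remark}

\begin{Lemma}\label{L4}
For $0\le t'<t$, let
\begin{align*}
g&=\lceil(m(t)-m(t'))/(N-1)\rceil,\\
\varrho&=\beta(t)-\beta(t')-H(Y_t|Y_{t'})\ge0.
\end{align*}
Then
\begin{equation}\label{window}
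h(t-t')\le g\varrho+48q\Delta(t)+\Delta(t').
\end{equation}
\end{Lemma}

\begin{Proof}
Partition the active rounds in $[t',t)$ into $g$ sets, each with at most $N-1$
elements. For one such set $J$, let $Y^J$ be the packets of the leader at the
rounds in $J$, let $b(J)$ be their total length, and let $Y^{-J}$ be the rest of
$Y_t$.

Use the path $\mathcal F_{12}$ at the rounds in $J$ and the star at the other
rounds. By induction on time, as long as at most $j$ rounds of $J$ have passed,
the records of the followers $i>j$ are functions of $Y^{-J}$. Indeed, the star
gives them packets of $Y^{-J}$, and at the next round of $J$ each follower
$i>j+1$ hears only follower $i-1>j$. Since $|J|<N$, the family $Y^{-J}$
determines $\eta_N(t)$. By (\ref{basic}),
\[
H(Y^J|Y^{-J})\le H(Y^J|Y^{-J},Z_t)+2q.
\]
The chain rule also gives
\[
H(Y_t|Y_{t'})\le\beta(t)-\beta(t')-b(J)+H(Y^J|Y^{-J}).
\]
Thus, $b(J)\le\varrho+2q+H(Y^J|Y^{-J},Z_t)$.

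Now sum over the $g$ sets. By the chain rule and (\ref{star}), the last terms
add up to at most $H(Y_t|Z_t)\le\Delta(t)$. Hence,
\[
\beta(t)-\beta(t')\le g\varrho+2qg+\Delta(t).
\]
The left side equals $h(t-t')+\Delta(t)-\Delta(t')$, and
$g\le m(t)\le24\Delta(t)$ by Lemma~\ref{L3}. This proves (\ref{window}).
\end{Proof}

\begin{Theorem}\label{T2}
Under Assumption~\ref{A2}, there is a constant $c_2>0$, depending only on $S$
and $\lambda$, with the following property. For all $N\ge3$, $T\in\ZZ^+$ and
$0<\epsilon\le1$, every observer on $\mathcal L_N$ with data rate
$(1+\epsilon)(T+1)h$ satisfies
\begin{equation}\label{lower}
\log\Gamma\ge c_2\left(\frac{N(T+1)}{\epsilon}+\frac{N}{\epsilon^2}\right).
\end{equation}
In particular, no observer on $\mathcal L_N$ with data rate $(T+1)h$ has finite
overshoot.
\end{Theorem}

\begin{Proof}
We may assume $\Gamma<\infty$. First, use the path $\mathcal F_{12}$ at the times
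$s\equiv T\pmod W$ and the empty digraph otherwise. Then $\eta_N(NW-1)$ does not
depend on $v(0)$. Comparing $v(0)$ with $-v(0)$ gives
$\Gamma\ge\|\bar S^{NW-1}\|\ge\rho(\bar S)^{NW-1}$. Since
$\rho(\bar S)\ge2^{h/q}$,
\begin{equation}\label{floor}
\log\Gamma\ge hNW/(2q)\ge h/q.
\end{equation}
This proves (\ref{lower}) for $\epsilon>\epsilon_0$, where
$\epsilon_0=1/(801q)$. It also shows that $M\le c\log\Gamma$ with $c$ depending
only on $q$ and $h$. It remains to bound $M$ from below when
$\epsilon\le\epsilon_0$.

Put $\ell=\lceil800qM/h\rceil$ and $K=\lfloor\epsilon_0/\epsilon\rfloor\ge1$.
Since $M\ge h$,
\[
800qM\le h\ell\le801qM,\qquad\epsilon hK\ell\le M.
\]
By (\ref{budget}), the average of $\beta(t)$ over $r\in\{0,\ldots,T\}$ is at most
$(1+\epsilon)ht$. Hence, for each $t\le K\ell$, the average of $\Delta(t)$ is at
most $\epsilon ht+M\le2M$.

For $k=1,\ldots,K$, let $m_k=m(k\ell)-m((k-1)\ell)$, and let $g_k$ and
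$\varrho_k$ be the quantities of Lemma~\ref{L4} for $t'=(k-1)\ell$ and
$t=k\ell$. By Lemma~\ref{L3} and (\ref{star}),
\begin{gather*}
\sum_km_k\le24\Delta(K\ell),\\
\sum_k\varrho_k=\beta(K\ell)-H(Y_{K\ell})\le\Delta(K\ell).
\end{gather*}
Therefore, the average over all pairs $(r,k)$ of
\[
\frac{\Delta(k\ell)}{2M}+\frac{\Delta((k-1)\ell)}{2M}
+\frac{Km_k}{48M}+\frac{K\varrho_k}{2M}
\]
is at most $4$. The four terms are nonnegative, so some pair $(r,k)$ satisfies
\begin{gather*}
\Delta(k\ell)\le8M,\qquad\Delta((k-1)\ell)\le8M,\\
m_k\le192M/K,\qquad\varrho_k\le8M/K.
\end{gather*}
Since also $m_k\le\lceil\ell/W\rceil$, we have $g_k\le1+a/(N-1)$ with
$a=\min\{192M/K,\ \ell/W\}$. Now (\ref{window}) gives
\[
h\ell\le\frac{8Ma}{K(N-1)}+400qM\le\frac{8Ma}{K(N-1)}+\frac{h\ell}{2}.
\]
Using $a\le192M/K$ together with $h\ell\ge800qM$, and then using $a\le\ell/W$,
we obtain
\[
M\ge\frac{q(N-1)K^2}{4},\qquad M\ge\frac{h(N-1)WK}{16}.
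\]
As $K\ge\epsilon_0/(2\epsilon)$, (\ref{lower}) follows. Finally, an observer
with data rate $Wh$ satisfies (\ref{lower}) for every $\epsilon\in(0,1]$, so its
overshoot is infinite.
\end{Proof}

\begin{Remark}
Adding digraphs to $\mathcal L_N$ cannot reduce the least overshoot. Thus,
Theorems~\ref{T1} and~\ref{T2} prove (\ref{law}) for each fixed $n_0\ge6$. The
lower bound includes the case $T=0$, in which the network is rooted at every
instant. It uses no disturbance, and it lets each follower identify its senders
free of charge.
\end{Remark}

\section{An Application}\label{S4}
Liu and Huang applied their observer to cooperative output regulation. We show
that the same controller works with the observer (\ref{obs}), and that the lower
bound carries over to tracking problems.

\subsection{Problem Formulation}
For $i=1,\ldots,N$, let follower $i$ be governed by
\begin{align*}
x_i(t+1)&=A_ix_i(t)+B_iu_i(t)+E_iv(t),\\
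e_i(t)&=C_ix_i(t)+D_iu_i(t)+F_iv(t)
\end{align*}
with state $x_i$, input $u_i$ and regulated output $e_i$. In a \emph{control
law}, follower $i$ computes $u_i(t)$ and its packet from its record and from
$x_i(0),\ldots,x_i(t)$.

\begin{Problem}\label{P1}
Given $\lambda<1$ and $R$, find a control law with data rate $R$ such that
$e_i(t)=O(\lambda^t)$, $i=1,\ldots,N$, for all $v(0)$, all $x_i(0)$ and all
$\sigma$ satisfying Assumption~\ref{A1}.
\end{Problem}

The overshoot $\Gamma_e$ of a control law is the supremum of
$\lambda^{-t}\|e_i(t)\|$ over $t$, $i$, these $\sigma$ and $\|v(0)\|\le1$, when
all followers start from zero. We need the usual conditions of output
regulation, adapted to the decay rate.

\begin{Assumption}\label{A3}
For each $i$, there is a gain $K_{xi}$ with $\rho(A_i+B_iK_{xi})<\lambda$.
\end{Assumption}

\begin{Assumption}\label{A4}
For each $i$, there are matrices $X_i$ and $U_i$ with
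$X_iS=A_iX_i+B_iU_i+E_i$ and $C_iX_i+D_iU_i+F_i=0$.
\end{Assumption}

\subsection{Solvability of the Problem}
As in \cite{Liu}, put $K_{vi}=U_i-K_{xi}X_i$ and
\begin{equation}\label{ctrl}
u_i(t)=K_{xi}x_i(t)+K_{vi}\eta_i(t).
\end{equation}

\begin{Theorem}\label{T3}
Let $\lambda<1$, let Assumptions~\ref{A1} to~\ref{A4} hold, and let
$R=(1+\epsilon)(T+1)h$ with $0<\epsilon\le1$. There is a constant $c_3$,
depending only on $S$, $\lambda$ and the matrices and gains of the followers,
such that:
\begin{enumerate}
\item[(i)] the control law (\ref{obs}), (\ref{ctrl}) solves Problem~\ref{P1}
with $\Gamma_e\le c_3\bar\Gamma$, where $\bar\Gamma$ satisfies (\ref{upper});
\item[(ii)] if $N\ge3$, and $E_i=0$ and $(F_i,S)$ is observable for all $i$,
then for every control law on $\mathcal L_N$ with data rate $R$,
$\log(c_3(1+\Gamma_e))$ is at least the right side of (\ref{lower}).
\end{enumerate}
\end{Theorem}

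\begin{Proof}
\emph{Part (i).} Let $\tilde x_i=x_i-X_iv$ and $\tilde\eta_i=\eta_i-v$. By
Assumption~\ref{A4},
\begin{align*}
\tilde x_i(t+1)&=(A_i+B_iK_{xi})\tilde x_i(t)+B_iK_{vi}\tilde\eta_i(t),\\
e_i(t)&=(C_i+D_iK_{xi})\tilde x_i(t)+D_iK_{vi}\tilde\eta_i(t).
\end{align*}
By Assumption~\ref{A3}, $\sum_t\lambda^{-t}\|(A_i+B_iK_{xi})^t\|<\infty$. Hence,
$\sup_t\lambda^{-t}\|e_i(t)\|$ is at most a constant times
$\|\tilde x_i(0)\|+\sup_t\lambda^{-t}\|\tilde\eta_i(t)\|$. Both assertions now
follow from Theorem~\ref{T1} and $\bar\Gamma\ge1$.

\emph{Part (ii).} Let all $x_i(0)=0$. Since $E_i=0$, the state, input and
packets of follower $i$ are functions of its record, and so is
$\zeta_i=C_ix_i+D_iu_i=e_i-F_iv$. By observability,
$S^q=\sum_{k=0}^{q-1}L_{ik}F_iS^k$ for some matrices $L_{ik}$. Set $\eta_i(t)=0$
for $t<q$ and $\eta_i(t)=-\sum_kL_{ik}\zeta_i(t-q+k)$ for $t\ge q$. Then
\[
\eta_i(t)-v(t)=-\sum_{k=0}^{q-1}L_{ik}e_i(t-q+k),\qquad t\ge q.
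\]
This is an observer with data rate $R$ and overshoot at most $c_3(1+\Gamma_e)$,
so Theorem~\ref{T2} applies.
\end{Proof}

\section{An Example}\label{S5}
Consider the leader of the robot formation in \cite{Liu}, which moves in the
plane at constant velocity:
\[
S=\begin{bmatrix}1&1\\0&1\end{bmatrix}\otimes I_2.
\]
Let $\lambda=2^{-1/4}$, so that the error bound halves every four steps and
$h=1$. The network of that example satisfies Assumption~\ref{A1} with $T=7$. By
Theorem~\ref{T1}, any data rate above $8$ bits per step is enough.

To isolate the effect of switching, take $T=0$ and $R=1+\epsilon$, and first let
the network be the static path $0\to1\to\cdots\to N$. Put
$b(t)=\lfloor R(t+1)\rfloor-\lfloor Rt\rfloor\le2$. The leader sends the
bisection digits of the four entries of $v(0)\in[-1,1]^4$ in turn. Each follower
repeats the stream that it receives, preceded by two dummy bits. At time $t$,
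every follower holds at least $(Rt-2N)/4-1$ digits of each entry. It multiplies
the resulting midpoint estimate of $v(0)$ by $S^t$. Since $\|S^t\|\le1+t$,
\[
\Gamma\le2^{2+N/2}\sup_{t\ge0}\,(1+t)2^{-\epsilon t/4}=O(2^{N/2}/\epsilon).
\]

Now let the network switch arbitrarily among the five rooted digraphs of
$\mathcal L_N$, with $N\ge3$. Any $R>1$ is still enough. However, by
Theorems~\ref{T1} and~\ref{T2}, the least overshoot becomes
$2^{\Theta(N/\epsilon^2)}$.

\section{Conclusion}\label{S6}
In this paper, we have obtained a finite data rate distributed observer for a
possibly unstable linear leader over jointly connected switching networks. For
at least three followers and a fixed number $n_0\ge6$ of digraphs, the logarithm
of its overshoot has the optimal worst-case order in the network size, the
connectivity window and the relative excess rate $\epsilon\le1$. Two questions
remain open. The two bounds differ by a factor of up to $\min\{n_0,N^2\}$ when
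$n_0$ is allowed to grow. Also, the code of Lemma~\ref{L1} can be found by a
finite search, but we have no efficient construction of it.

\section*{Appendix}
An edge $(j,i)$, also written $j\to i$, means that agent $i$ hears agent
$j\ne i$. A union of digraphs on $\{0,\ldots,N\}$ has all their edges. A digraph
is \emph{rooted} if it has a directed path from node $0$ to every other node. In
that case, every nonempty set of followers is entered by an edge from outside
the set.

We use the following facts on entropy; see \cite[Chapter~2]{Cover}. A variable
with at most $2^b$ values has entropy at most $b$. Conditioning does not
increase entropy, and applying a function to a variable does not increase its
mutual information with another. Entropy and mutual information obey the chain
rule. If $U$ and $U'$ are independent given $(V,Z)$ and $V$ is discrete, then
$I(U;U'|Z)\le H(V|Z)$.

\end{document}
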